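# Small and nested containing ellipsoids in linear and convex quadratic programming

Claude

*Autonomous unpublished manuscript*

Ye and Todd enclose the solutions of a convex quadratic program with $n$ variables in an ellipsoid $\|D^{-1}x\|^2+\|Ds\|^2\le\rho g$, where $D$ is diagonal, $g$ is the duality gap and $\rho$ has order $n$. We ask how small $\rho$ can be for an ellipsoid of this form that contains every feasible pair with gap at most $g$. We also ask whether the ellipsoids can shrink as sets, and not only in volume. If the problem has a positive feasible primal-dual pair, then $\rho=\sqrt{6n}$ suffices, and this is best possible when $6$ divides $n$. For $N$ nested ellipsoids at successively halved gaps, the best $\rho$ is $\Theta(\sqrt{n\min\{n,\log N\}})$ in the worst case. Finally, we give an algorithm that generates ellipsoids, not necessarily nested, with $\rho=16\sqrt n$. From an approximately centered point, and after $O(n)$ initial matrix products, their volumes decrease by $2^{-\Omega(\sqrt n)}$ per matrix product.

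*Key words:* Linear programming, convex quadratic programming, containing ellipsoids, diagonal scaling, central path.

## 1. Introduction

Todd [13] and Ye [15] connected Karmarkar's algorithm with ellipsoids that contain the optimal dual solutions. Ye and Todd [16] extended the idea to primal-dual path following. For a positive diagonal matrix $D$, write

$$\|(x,s)\|_D^2=\|D^{-1}x\|^2+\|Ds\|^2,\qquad E(D,\omega)=\{z\in\mathbb R^{2n}:\|z\|_D^2\le\omega\}.$$

The volume of $E(D,\omega)$ is $\omega^n$ times that of the unit ball. At a central point with duality gap $g$, the Ye–Todd ellipsoid is $E(D,ng)$ with $d_i^2=x_i/s_i$. Their argument also shows that $E(D,4ng)$ contains the set $F_g$ of all feasible pairs with gap at most $g$. We call $E(D,\rho g)$ a *containing ellipsoid with factor $\rho$* if it contains $F_g$. (The optimal pairs alone cannot serve as a yardstick, since they fit in ellipsoids of arbitrarily small volume.)

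Two questions arise. First, is a factor of order $n$ necessary? Second, can each ellipsoid lie inside its predecessor, so that whatever one of them excludes stays excluded? The Ye–Todd ellipsoids do not have this property. If $-x_1$ is minimized over the unit simplex, their semi-axis in the direction $x_1$ grows from $1$ to $n$ along the central path.

The later scalings known to us also lead to order $n$. Xiong and Freund [14] rescale first-order methods by the barrier Hessian at a central point, with bounds proportional to the barrier parameter. Allamigeon, Dadush, Loho, Natura and Végh [2] study the *max central path*, formed by the coordinate maxima over $F_g$; see also Freund [4]. That path is monotone, but the bound it gives by itself is again of order $n$. The barrier of Lee and Sidford [8] depends on the rank instead of on $n$. No such improvement is possible here, since our extremal example has one equation.

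Diagonal roundings of sign-symmetric bodies, based on John's theorem [7], were used by Nesterov [11] and by Goemans, Harvey, Iwata and Mirrokni [6]. For a single gap and a linear program, John's theorem and anti-blocking duality [5] would yield the existence of a factor $O(\sqrt n)$, although we have not seen this noted. That argument supplies no formula for the scaling and does not address nesting.

In this paper we answer both questions. Section 2 shows that the sharp factor for one ellipsoid is $\sqrt{6n}$, which divides the volume by $n^{n/2}2^{-O(n)}$. The geometric mean of the central path and the max central path attains $\sqrt{8n}$. Section 3 determines the cost of nesting. If the gap is to be multiplied by $\varepsilon$, the worst-case factor has order $\sqrt{n\log\log(1/\varepsilon)}$ until this quantity reaches $n$. Section 4 gives an algorithm that maintains the factor $16\sqrt n$.

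## 2. The smallest containing ellipsoid for convex quadratic programming

We consider

$$\text{QP:}\qquad\text{minimize } f(x)=\tfrac12x^{\mathrm T}Qx+c^{\mathrm T}x\quad\text{subject to } Ax=b,\ x\ge0,$$

where $x\in\mathbb R^n$, $Q$ is symmetric positive semi-definite and $A$ has full row rank. Let $\mathcal A$ be the affine set of pairs $z=(x,s)$ with $Ax=b$ and $s=Qx+c-A^{\mathrm T}y$ for some $y$. The *gap* of such a pair is $x^{\mathrm T}s$, and the pair is *feasible* if it is nonnegative. **We assume throughout that a positive feasible pair exists.** The vector of ones is $e$, and $e^i$ is the $i$th unit vector.

For $z,z'\in\mathcal A$ we have $(x-x')^{\mathrm T}s'=(x-x')^{\mathrm T}\nabla f(x')$, so that

$$x^{\mathrm T}s'\le (x')^{\mathrm T}s'+f(x)-f(x').\tag{1}$$

Adding the same inequality with $z$ and $z'$ exchanged gives the inequality used in [16]:

$$x^{\mathrm T}s'+s^{\mathrm T}x'\le x^{\mathrm T}s+(x')^{\mathrm T}s'.\tag{2}$$

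By (2), the gap is convex on $\mathcal A$, and every $F_g$ is compact and convex.

For every $w\ge0$ there is a feasible pair with $x_is_i=w_i$ for all $i$. For $w>0$, minimize $f(x)-\sum_i w_i\ln x_i$ subject to $Ax=b$; the minimum exists by (1) with $z'>0$. The general case follows by compactness. The pair for $w=\mu e$ is the central point $(x(\mu),s(\mu))$.

Following [2], let

$$u_i(g)=\max\{x_i:(x,s)\in F_g\}.$$

This function is concave and nondecreasing on $[0,\infty)$, and positive for $g>0$. Hence $u_i(g)/g$ is nonincreasing. From (2),

$$x_i\le u_i(g)\quad\text{and}\quad u_i(g)s_i\le2g\qquad\text{for all }(x,s)\in F_g.\tag{3}$$

**Theorem 1.** *Let $g>0$.*

(a) *There is a $D$ with $F_g\subset E(D,\sqrt{6n}\,g)$.*

(b) *If $6$ divides $n$, there is a linear program with one equation for which no smaller factor is possible at $g=1$.*

(c) *The choice $d_i^2=\sqrt{n/2}\;u_i(g)\,x_i(g/n)/g$ gives $F_g\subset E(D,\sqrt{8n}\,g)$.*

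We use two lemmas. The first turns a linear inequality into an ellipsoid. It replaces the estimate $\|\cdot\|_2\le\|\cdot\|_1$ of [16].

**Lemma 1.** *Suppose that $\psi>0$ and*

$$\sum_i\left(\frac{x_i}{\psi_i}+\frac{\psi_is_i}{g}\right)\le\eta\qquad\text{for all }(x,s)\in F_g.\tag{4}$$

*Then $F_g\subset E(D,\sqrt2\,\eta g)$, where $d_i^2=u_i(g)\psi_i/(\sqrt2\,g)$.*

**Proof.** By (3), $x_i^2/d_i^2\le\sqrt2\,g\,x_i/\psi_i$ and $d_i^2s_i^2\le\sqrt2\,\psi_is_i$. Now sum over $i$. □

**Lemma 2.** *Let $C$ be a nonempty closed convex subset of a Euclidean space, and let $Z$ be a compact metric space. Let $\Phi:C\times Z\to[0,\infty)$ be continuous and convex in its first argument, and suppose that $\max_{z}\Phi(\cdot,z)$ has bounded level sets. If $\inf_{v\in C}\mathbb E\,\Phi(v,z)\le\eta$ for every probability distribution of $z$, then some $v\in C$ satisfies $\Phi(v,z)\le\eta$ for all $z$.*

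**Proof.** The distributions on $Z$ form a weakly compact convex set. The function $\mathbb E\,\Phi$ is continuous and convex in $v$, and continuous and linear in the distribution. By the minimax theorem [12], the infimum over $v$ and the maximum over distributions may be exchanged. Thus $\inf_v\max_z\Phi(v,z)\le\eta$, and the infimum is attained. □

**Proof of Theorem 1.** (a) Apply Lemma 2 to $\Phi=\|z\|_D^2$, with $v_i=\ln d_i$ and $Z=F_g$. The level sets are bounded because $F_g$ contains a positive pair.

Let $z$ and $z'$ be independent and have the same distribution on $F_g$. By (1),

$$0\le x^{\mathrm T}s'\le g+f(x)-f(x').$$

In particular, the values of $f$ on $F_g$ lie in an interval of length $g$, so $\operatorname{Var}f(x)\le g^2/4$. Therefore

$$\sum_i\mathbb Ex_i^2\,\mathbb Es_i^2=\mathbb E\sum_i(x_is_i')^2\le\mathbb E(x^{\mathrm T}s')^2\le g^2+2\operatorname{Var}f(x)\le\tfrac32g^2.$$

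By the Cauchy–Schwarz inequality,

$$\inf_D\mathbb E\|z\|_D^2=2\sum_i\big(\mathbb Ex_i^2\,\mathbb Es_i^2\big)^{1/2}\le\sqrt{6n}\,g.\tag{5}$$

(b) Let $n=6k$, and divide the indices into sets $I_1,I_2,I_3$ of sizes $4k,k,k$. Let $\xi_l=\sum_{i\in I_l}x_i$, and minimize $\xi_2$ subject to $\xi_1-\xi_2+\xi_3=1$, $x\ge0$. The dual slacks on the three sets are $-y$, $1+y$ and $-y$, so a positive feasible pair exists.

Choose $i_l$ uniformly in $I_l$. With probability $\frac12$ take $x=2e^{i_1}+e^{i_2}$ and $y=0$. Otherwise take $x=e^{i_3}$ and $y=-1$. Both pairs are feasible and have gap $1$. For every $i$ we have $\mathbb Ex_i^2=1/(2k)$ and $\mathbb Es_i^2=1/2$. The equality in (5) gives $\mathbb E\|z\|_D^2\ge n/\sqrt k=\sqrt{6n}$ for every $D$.

(c) Put $\mu=g/n$ and $\psi=\sqrt n\,x(\mu)$. The left side of (4) equals $\sqrt n\,(x^{\mathrm T}s(\mu)+s^{\mathrm T}x(\mu))/g$, which is at most $2\sqrt n$ by (2). Apply Lemma 1. □

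The improvement cannot be obtained by choosing another central point. Minimize $x_n$ subject to $x_1+\dots+x_{n-1}=1$, $x\ge0$. The pair $(e^1+ge^n,e^n)$ lies in $F_g$. For the central scaling with any parameter $\mu$, its squared norm is at least $(n-1)^2\mu+g^2/\mu\ge2(n-1)g$.

Nor does the improvement extend to semidefinite programming. Take zero cost and the constraints $X_{ii}=1$ on a positive semi-definite matrix of order $n$. For every sign vector $\sigma$ and every $i$, the pair $X=\sigma\sigma^{\mathrm T}$, $S=ge^i(e^i)^{\mathrm T}$ is feasible with gap $g$. Given a positive definite $W$, choose $\sigma$ and $i$ with $\sigma^{\mathrm T}W^{-1}\sigma\ge\operatorname{tr}W^{-1}$ and $W_{ii}\ge\operatorname{tr}W/n$. Then

$$\|W^{-1/2}XW^{-1/2}\|_F^2+\|W^{1/2}SW^{1/2}\|_F^2\ge\frac{2g}{n}\operatorname{tr}W\operatorname{tr}W^{-1}\ge2ng.$$

## 3. Nested containing ellipsoids

We now prescribe several gaps and require each ellipsoid to contain the next.

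**Theorem 2.** *For any gaps $g_1>\dots>g_N>0$, there are containing ellipsoids*

$$E(D_1,\rho g_1)\supset\dots\supset E(D_N,\rho g_N)\quad\text{with}\quad\rho=4\sqrt{n\min\{n,\,1+2\ln N\}}.$$

In Theorem 1(c), only the central point fails to be monotone, so we look for a substitute. Call a positive sequence $\psi_1,\dots,\psi_N$ *admissible* if $\psi_k$ and $g_k/\psi_k$ are both nonincreasing in $k$. With $\tau_{jk}=\max\{1,g_j/g_k\}$, this means that $\psi_j\le\tau_{jk}\psi_k$ for all $j,k$. Note that

$$\tau_{jk}\le\tau_{jl}\tau_{lk},\quad\text{with equality if $l$ lies between $j$ and $k$}.\tag{6}$$

Here and below, "between" includes the end points.

**Lemma 3.** *Let $\pi_1,\dots,\pi_N>0$ have sum $1$, and let $\pi_{jk}$ be the sum of the $\pi_l$ with $l$ between $j$ and $k$. Given $X_1,\dots,X_N>0$, put*

$$\Gamma_k=\sum_j\frac{X_j}{\tau_{jk}\pi_{jk}}.$$

*Then there is an admissible $\psi$ with $\psi_k\le\Gamma_k$ for all $k$ and $\sum_jX_j/\psi_j\le1$.*

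**Proof.** Let $\psi_j=\min_k\tau_{jk}\Gamma_k$. Then $\psi_j\le\Gamma_j$, and $\psi$ is admissible by (6). Let $J_k$ be the set of those $j$ for which $k$ is the least minimizing index. These sets partition $\{1,\dots,N\}$.

Suppose that $j\in J_k$ and that $l$ lies between $j$ and $k$. For every $k'$, (6) gives

$$\tau_{jl}\tau_{lk'}\Gamma_{k'}\ge\tau_{jk'}\Gamma_{k'}\ge\tau_{jk}\Gamma_k=\tau_{jl}\tau_{lk}\Gamma_k,$$

and the second inequality is strict if $k'<k$. Hence $l\in J_k$. It follows that $\pi_{jk}\le\pi(J_k):=\sum_{l\in J_k}\pi_l$ for all $j\in J_k$. Consequently,

$$\sum_{j\in J_k}\frac{X_j}{\psi_j}=\frac1{\Gamma_k}\sum_{j\in J_k}\frac{X_j}{\tau_{jk}}\le\frac{\pi(J_k)}{\Gamma_k}\sum_{j\in J_k}\frac{X_j}{\tau_{jk}\pi_{jk}}\le\pi(J_k).$$

Summing over $k$ completes the proof. □

**Proof of Theorem 2.** It suffices to find, for each $i$, an admissible sequence $(\psi_{ik})_k$ such that (4) holds at every $g_k$ with $\eta=\rho/\sqrt2$. Indeed, Lemma 1 then gives containing ellipsoids with factor $\rho$. Their squared semi-axes are

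$$\frac{\rho}{\sqrt2}\,u_i(g_k)\psi_{ik}\qquad\text{and}\qquad\sqrt2\,\rho\,\frac{g_k}{u_i(g_k)}\,\frac{g_k}{\psi_{ik}},$$

and both are nonincreasing in $k$.

By (3), the choice $\psi_{ik}=u_i(g_k)/\sqrt2$ gives $\eta=2\sqrt2\,n$, that is, $\rho=4n$.

For the other bound we use Lemma 2. The variables are $\ln\psi_{ik}$, and admissibility restricts them to a polyhedron $C$. Let $Z=\{(k,z):z\in F_{g_k}\}$, and let $\Phi$ be the left side of (4) at the gap $g_k$. The level sets are bounded as before.

Fix a distribution on $Z$. We may assume that for each $k$ it gives positive mass to some $(k,z)$ with $z>0$. Otherwise, mix in such a distribution with weight $\delta$, use $\Phi\ge0$, and let $\delta\to0$.

Let $\pi_k$ be the probability of the index $k$. Let $X_{ik}$ and $S_{ik}$ be the integrals of $x_i$ and $s_i$ over the part of $Z$ with that index. By (2),

$$\sum_iX_{ij}S_{ik}\le\pi_j\pi_k(g_j+g_k)\le2\pi_j\pi_k\tau_{jk}g_k.$$

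Apply Lemma 3 to $(X_{ik})_k$ for each $i$, and divide all the resulting sequences by a number $\lambda>0$. We obtain

$$\mathbb E\,\Phi\le n\lambda+\frac1\lambda\sum_{j,k}\frac{\sum_iX_{ij}S_{ik}}{\tau_{jk}g_k\pi_{jk}}\le n\lambda+\frac2\lambda\sum_{j,k}\frac{\pi_j\pi_k}{\pi_{jk}}.\tag{7}$$

For $k>j$ we have $\pi_k/\pi_{jk}\le\ln(\pi_{jk}/\pi_{j,k-1})$. These logarithms telescope, and so

$$\sum_{j,k}\frac{\pi_j\pi_k}{\pi_{jk}}\le1+2\sum_j\pi_j\ln\frac1{\pi_j}\le1+2\ln N.$$

The best choice of $\lambda$ in (7) gives $\eta=2\sqrt{2n(1+2\ln N)}$, as required. □

Suppose that $g_{k+1}=g_k/2$. The formula $\psi_i(g)=\min_k\psi_{ik}\max\{1,g/g_k\}$ extends the sequences to all intermediate gaps and preserves both monotonicity conditions. On $[g_k/2,g_k]$ it satisfies $\psi_{ik}/2\le\psi_i(g)\le\psi_{ik}$, so (4) holds there with $2\eta$. At twice the factor we therefore have a nested family for all $g\in[g_N,g_1]$. Along the algorithm of [16], its volumes decrease by $2^{-\Omega(\sqrt n)}$ per iteration.

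We next show that the logarithm is necessary. Our example is a variant of the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [1], whose central paths oscillate at many dyadic frequencies.

Fix $r\ge1$, and put $T=2^r$ and $\lambda_j=T^{2^{r-1-j}}$. For $0\le j<r$, take nonnegative variables $v_j,\alpha_j,\beta_j$, and abbreviate $p_j=v_j+\alpha_j$ and $q_j=v_j+\beta_j$. Consider

$$\text{LP}_r:\qquad\begin{array}{ll}\text{minimize}&q_0\\ \text{subject to}&p_0=1,\\ &p_{j+1}=\lambda_jv_j,\quad q_{j+1}=v_j+\alpha_j+\beta_j\quad(0\le j<r-1).\end{array}$$

Let $P_j$ and $Q_j$ be the negatives of the multipliers of the equations for $p_j$ and $q_j$, with $Q_0=1$ and $P_r=Q_r=0$. The gap is $q_0+P_0$, and the dual slacks are

$$s(v_j)=P_j+Q_j-\lambda_jP_{j+1}-Q_{j+1},\quad s(\alpha_j)=P_j-Q_{j+1},\quad s(\beta_j)=Q_j-Q_{j+1}.\tag{8}$$

To get a positive feasible pair, take $q_0=1$ and $v_j=\frac12\min\{p_j,q_j\}$, and let $P_j=Q_j>0$ decrease rapidly in $j$.

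Let $\Theta$ be the set of the $2^r$ odd integers in $[-2^r,2^r]$, and put $g(\theta)=4T^{-\theta}$.

**Lemma 4.** *There are pairs $z(\theta)\in F_{g(\theta)}$, $\theta\in\Theta$, with the following property. For each $j<r$, the set $\Theta$ splits into $2^{r-1}$ couples $\theta<\theta'$. For each couple there is a number $M>0$ such that one of $\alpha_j,\beta_j$ has both dual slack at least $g(\theta)/(8M)$ in $z(\theta)$ and value at least $M/2$ in $z(\theta')$.*

**Proof.** For real $\theta\in[-2^r,2^r]$, define a primal solution by $q_0=T^{-\theta}$ and $v_j=\min\{p_j,q_j\}$. Then

$$p_{j+1}=\lambda_j\min\{p_j,q_j\},\qquad q_{j+1}=\max\{p_j,q_j\}.$$

We use these formulas to define $p_r$ and $q_r$ as well.

Divide $[-2^r,2^r]$ into $2^j$ equal intervals. We claim that on each of them, one of $p_j,q_j$ is constant, the other is proportional to $T^{-\theta}$, and the two agree at the midpoint. This is clear for $j=0$. If it holds for $j$, then on each half of an interval one of the minimum and the maximum is constant, and the other is proportional to $T^{-\theta}$. At the midpoint of that half, the maximum is $\lambda_j$ times the minimum. This proves the claim for $j+1$.

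For $j<r$ the end points and midpoints of the intervals are even integers. So for $\theta\in\Theta$, the smaller of $p_j,q_j$ is at most $1/T$ times the larger.

Now fix $\theta\in\Theta$. Temporarily put $P_r=1/p_r$ and $Q_r=1/q_r$. For $j=r-1,\dots,0$, set both $P_j$ and $Q_j$ equal to $Q_{j+1}$. Then add $\lambda_jP_{j+1}$ to $P_j$ if $p_j<q_j$, and to $Q_j$ otherwise. The two products $P_jp_j$ and $Q_jq_j$ are, in some order,

$$Q_{j+1}q_{j+1}\qquad\text{and}\qquad P_{j+1}p_{j+1}+\frac{\min\{p_j,q_j\}}{\max\{p_j,q_j\}}\,Q_{j+1}q_{j+1}.$$

Hence all these products lie between $1$ and $(1+1/T)^r<2$.

The expressions (8) are nonnegative. If $p_j<q_j$, then $s(\alpha_j)=\lambda_jP_{j+1}\ge1/p_j$. If $q_j<p_j$, then likewise $s(\beta_j)\ge1/q_j$. Resetting $P_r=Q_r=0$ only increases the slacks. Finally, divide all $P_j$ and $Q_j$ by $Q_0\in[1/q_0,2/q_0]$. This gives a feasible pair $z(\theta)$ with gap at most $3q_0<g(\theta)$. The slack just singled out is at least $g(\theta)/(8\min\{p_j,q_j\})$.

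In each of the $2^j$ intervals, couple the points of $\Theta$ by reflection in the midpoint. Suppose that $p_j$ is the constant one, with value $M$. At the left point $\theta$ we have $p_j<q_j$, so $s(\alpha_j)\ge g(\theta)/(8M)$. At the right point $\theta'$ we have $\alpha_j=p_j-q_j\ge M/2$. If $q_j$ is the constant one, use $\beta_j$ instead. □

This leads to the matching lower bound.

**Theorem 3.** *Let $r\ge1$ be an integer, $n\ge3r$ and $N\ge4^r$. There are a linear program with $n$ variables and a positive feasible pair, and gaps $g_k=2^{1-k}g_1$, $k=1,\dots,N$, for which every nested sequence of containing ellipsoids has some factor at least $\sqrt{nr}/36$.*

**Proof.** Let $\ell=\lfloor(n-r)/(2r)\rfloor$, so that $\ell\ge1$ and $n\le5r\ell$. In $\text{LP}_r$, replace each $\alpha_j$ and each $\beta_j$ by a sum of $\ell$ nonnegative variables. Split $v_0$ in the same way into enough variables to bring the total to $n$. All copies of a variable inherit its dual slack. Make $z(\theta)$ random by placing the whole value of each variable on one of its copies, chosen uniformly.

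Let $g_1=g(1-2^r)$. Since $r2^{r+1}\le4^r$, every $g(\theta)$ with $\theta\in\Theta$ occurs among the $g_k$.

Take nested containing ellipsoids with factors at most $\rho$. Let $a_i(\theta)$ and $\hat a_i(\theta)$ be the semi-axes in the directions $x_i$ and $s_i$ at the gap $g(\theta)$. Then $a_i(\theta)\hat a_i(\theta)\le\rho g(\theta)$, and

$$\sum_{\theta\in\Theta}\sum_i\left(\frac{\mathbb E\,x_i^2}{a_i(\theta)^2}+\frac{s_i^2}{\hat a_i(\theta)^2}\right)\le2^r,\tag{9}$$

where $(x,s)=z(\theta)$ in the terms with index $\theta$.

Fix $j$ and a couple $\theta<\theta'$ from Lemma 4. Let $i$ range over the $\ell$ copies of the variable named there. Nesting gives $a_i(\theta')\le a_i(\theta)$. So the $x_i$-terms at $\theta'$ and the $s_i$-terms at $\theta$ contribute at least

$$\sum_i\left(\frac{M^2}{4\ell\,a_i(\theta)^2}+\frac{g(\theta)^2}{64M^2\,\hat a_i(\theta)^2}\right)\ge\sum_i\frac{g(\theta)}{8\sqrt\ell\,a_i(\theta)\hat a_i(\theta)}\ge\frac{\sqrt\ell}{8\rho}.$$

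The $r2^{r-1}$ choices of $j$ and a couple use distinct terms of (9). Hence $\rho\ge r\sqrt\ell/16\ge\sqrt{nr}/36$. □

For $n\ge3$ and $N\ge4$, take $r=\min\{\lfloor n/3\rfloor,\lfloor\log_4N\rfloor\}$. Theorems 2 and 3 then show that the worst-case factor for $N$ nested ellipsoids is

$$\Theta\big(\sqrt{n\min\{n,\log N\}}\big).$$

In particular, a family nested along the entire path may need a factor of order $n$, although each gap by itself admits $\sqrt{6n}$.

## 4. An algorithm to generate small ellipsoids

A direct use of Theorem 1(c) requires $n$ auxiliary optimizations at each gap. We avoid this by using each small ellipsoid as the metric in which the next is computed.

The algorithm keeps $n+1$ pairs $z^0,\dots,z^n\in F_g$ satisfying

$$x_i^0s_i^0\ge\frac g{4n}\quad\text{and}\quad x_i^is_i^i\ge\frac g{4\kappa}\qquad(i=1,\dots,n).\tag{10}$$

Here $\kappa=n$ at the start and $\kappa=1$ afterwards. Define

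$$p_i=\sqrt{x_i^0x_i^i},\qquad q_i=\sqrt{s_i^0s_i^i},\qquad d_i^2=p_i/q_i.\tag{11}$$

The first lemma gives an outer ellipsoid. It also gives an inner one, which we use to restore nonnegativity.

**Lemma 5.** *Suppose that (10) holds.*

(a) *$F_g\subset E(D,16\sqrt{n\kappa}\,g)$.*

(b) *Let $(\xi,\zeta)\ge0$ satisfy $\|(\xi,\zeta)\|_D^2\le g/(4\sqrt{n\kappa})$, and put $\lambda_i=\xi_i^2/p_i^2+\zeta_i^2/q_i^2$. Then*

$$\hat z=z^0+\tfrac12\sum_i\lambda_i(z^i-z^0)$$

*lies in $F_g$ and satisfies $\hat z\ge(\xi,\zeta)$.*

**Proof.** By (10), $p_iq_i\ge g/(4\sqrt{n\kappa})$.

(a) Let $z\in F_g$. By (2), $s_i^ix_i\le2g$ and $x_i^is_i\le2g$. Using (2) once more,

$$\sum_i(q_i^2x_i^2+p_i^2s_i^2)\le2g\sum_i(s_i^0x_i+x_i^0s_i)\le4g^2.$$

Dividing the $i$th term on the left by $p_iq_i$ gives the $i$th term of $\|z\|_D^2$.

(b) We have $\lambda_i=(\xi_i^2/d_i^2+d_i^2\zeta_i^2)/(p_iq_i)$, so $\sum_i\lambda_i\le1$. Thus $\hat z$ is a convex combination in which $z^0$ has weight at least $\frac12$. Hence

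$$\hat x_i\ge\tfrac12(x_i^0+\lambda_ix_i^i)\ge\sqrt{\lambda_i}\,p_i\ge\xi_i.$$

The same argument gives $\hat s_i\ge\zeta_i$. □

For $t\in\mathbb R^n$, let $z[t]$ be the unique pair in $\mathcal A$ with $D^{-1}x+Ds=t$. It is found from the nonsingular system

$$(Q+D^{-2})x-A^{\mathrm T}y=D^{-1}t-c,\qquad Ax=b,$$

which has the form of the Newton system in [16]. For this pair, write $D^{-1}x-Ds=Ht+h$. Directions in $\mathcal A$ satisfy $\Delta x^{\mathrm T}\Delta s\ge0$, so $\|H\|\le1$.

Given $w\ge0$, let $\varphi(v)_i=\sqrt{v_i^2+4w_i}$, and compute

$$v^0=0,\qquad t^l=\varphi(v^l),\qquad v^{l+1}=Ht^l+h\qquad(0\le l<K).\tag{12}$$

This is Peaceman–Rachford splitting [10], applied to a weighted barrier problem. Splitting methods for barrier problems appear in [9], and averaged error bounds of order $1/K$ are known [3]. We need the following form.

**Lemma 6.** *Suppose that $F_g\subset E(D,\omega)$ and $e^{\mathrm T}w\le g$. Let $\bar t$ be the mean of $t^0,\dots,t^{K-1}$, and put*

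$$\bar z=z[\bar t],\qquad \Delta=\frac1{2K}\big(Dv^K,\,-D^{-1}v^K\big).$$

*Then $\bar z$ has gap at most $e^{\mathrm T}w$, and $\|\Delta\|_D^2\le2\omega/K^2$. Moreover, $z^+=\bar z-\Delta$ is nonnegative and satisfies $x_i^+s_i^+\ge w_i$ for all $i$.*

**Proof.** Let $z^*$ be a feasible pair with $x_i^*s_i^*=w_i$, so that $z^*\in F_g$. Then $v^*=D^{-1}x^*-Ds^*$ is a fixed point of the nonexpansive map $v\mapsto H\varphi(v)+h$, and $\|v^*\|^2\le\omega$. Hence $\|v^K\|\le2\sqrt\omega$, which gives the bound on $\Delta$.

The gap of $z[t^l]$ is

$$\tfrac14\big(\|t^l\|^2-\|v^{l+1}\|^2\big)=e^{\mathrm T}w+\tfrac14\big(\|v^l\|^2-\|v^{l+1}\|^2\big).$$

Averaging over $l$ and using convexity bounds the gap of $\bar z$ by $e^{\mathrm T}w$.

Let $\bar v$ be the mean of $v^0,\dots,v^{K-1}$. Then $H\bar t+h=\bar v+v^K/K$, so

$$D^{-1}x^+=\tfrac12(\bar t+\bar v),\qquad Ds^+=\tfrac12(\bar t-\bar v).$$

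Each component of $\varphi$ is convex, so $\bar t\ge\varphi(\bar v)$. The assertions about $z^+$ follow. □

**Algorithm.** Given a feasible pair $z^0$ with gap $g>0$ and $x_i^0s_i^0\ge g/(4n)$ for all $i$, and a tolerance $\varepsilon>0$;

set $z^1=\dots=z^n=z^0$ and $\kappa=n$;

**while** $g>\varepsilon$ **do**

**begin**

- compute $D$ from (11), compute $H$ and $h$, and let $K=\lceil34\sqrt{n\kappa}\,\rceil$;
- let $w^0=ge/(4n)$ and $w^j=ge^j/4$ for $j=1,\dots,n$;
- for $j=0,\dots,n$, obtain $\bar z^j$ and $\Delta^j$ from Lemma 6 with $w=w^j$;
- for $j=0,\dots,n$, obtain $\hat z^j$ from Lemma 5(b) with $(\xi,\zeta)=3|\Delta^j|$, taken componentwise;
- replace every $z^j$ by $\frac34\bar z^j+\frac14\hat z^j$;
- set $g=g/2$ and $\kappa=1$;

**end.**

The approximately centered starting point of [16] meets the initial condition.

**Theorem 4.** *After every pass through the loop, the scaling (11) of the new pairs satisfies*

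$$F_g\subset E(D,16\sqrt n\,g),$$

*and $x_i^i\le u_i(g)\le8x_i^i$ for all $i$. The work of a pass is dominated by one inversion and $O(\sqrt n)$ products of matrices of order $O(n)$, except that the first pass uses $O(n)$ products. Each later pass multiplies the volume of the ellipsoid by $2^{-n}$.*

**Proof.** Condition (10) holds initially. Suppose it holds at the start of a pass. By Lemmas 5(a) and 6,

$$\|3\Delta^j\|_D^2\le\frac{288\sqrt{n\kappa}\,g}{K^2}\le\frac g{4\sqrt{n\kappa}}.$$

So Lemma 5(b) applies, and the new $z^j$ is at least $\frac34(\bar z^j-\Delta^j)$. It is therefore feasible, and its complementary products are at least $\frac9{16}w_i^j\ge\frac12w_i^j$. By convexity, its gap is at most $\frac34\cdot\frac g4+\frac g4<\frac g2$. This establishes (10) with $g/2$ in place of $g$ and with $\kappa=1$.

With the updated $g$, the containment follows from Lemma 5(a). By (3) and (10), $u_i(g)\le2g/s_i^i\le8x_i^i$.

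The $n+1$ recursions (12) share the matrix $H$, so one step of all of them takes one matrix product and $O(n^2)$ further operations. All the $\bar z^j$ and $\hat z^j$ are formed with $O(1)$ more products. Finally, the volume is proportional to $g^n$. □
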